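# The Covariance of the Robust Maximum Likelihood Estimate in the Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the sampling error of the nonlinear worst-case maximum likelihood estimate of Calafiore and El Ghaoui, for a gaussian linear model with $m$ observations and $n$ parameters. When the regression matrix is known and the noise covariance is known within a factor $\kappa$, the estimate is unbiased, and the normalized covariance $\Lambda$ of its deviation from least squares satisfies

$$\|(\Lambda-cI)_+\|_F^2+\kappa\operatorname{Tr}\Lambda\le c^2(m-n),\qquad c=(\kappa-1)/2 .$$

For $m\ge 2n$ a converse holds. Every positive semidefinite solution of this inequality is reached or exceeded, up to a factor 12, in some linear-fractional model. The factor tends to one when $m-n$ is large and no single eigenvalue contributes appreciably to the inequality. Under white noise, this gives the worst-case efficiency in closed form, up to a factor that tends to one as $n\to\infty$. For fixed $\kappa$, the worst-case error in estimating a mean is of order $m^{-1/4}$ rather than $m^{-1/2}$. A covariance bound is also proved for uncertain regression matrices of full column rank. For the standard block structures, the results extend to the estimate computed by semidefinite programming, provided that the bounds on the model are certified by the scalings.

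*Key words:* Robust estimation, Least squares, Statistical efficiency, Kantorovich inequality, Linear Matrix Inequalities.

## 1 Introduction

The loss incurred by running least squares (LS) with the wrong weights is a classical subject in regression. If the weight matrix is fixed and is within a factor $\kappa$ of the correct one, the Kantorovich inequality limits the increase in variance to a factor $(\kappa+1)^2/4\kappa$, whatever the number of observations; see [1,11] for refinements. Bounds of the same type are available for estimated weights with a special distributional structure, as in heteroscedastic and seemingly unrelated regressions [14,17].

A different rule for choosing the weights was proposed by Calafiore and El Ghaoui [2], following the deterministic methods of [3,8]. Their estimate minimizes the largest weighted residual over a set of models, and it is computed or approximated by a semidefinite program (SDP). Since it depends on the data in a nonlinear way, the statistical analysis in [2] is restricted to a linear substitute. Here we ask about the original estimate: *which covariance matrices can it have?*

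We answer with an inequality and a converse. Suppose that only the noise covariance is uncertain and that $\kappa>1$ is fixed. For $m\gg n\gg1$, the mean squared error can then be about $\frac{\kappa-1}{2}\sqrt{m/n}$ times that of LS, and no larger. Thus no Kantorovich constant exists for the robust estimate, although the loss is much smaller than the factor of order $m/n$ allowed by arbitrary data-dependent weights. The main tool is an inequality for gaussian vectors, which bounds the Frobenius norm of the covariance of a minimizer by the variance of the gradient of the optimal value.

Other work on minimax estimation addresses different questions. Worst-case mean squared error is optimized over linear estimators in [7], and deterministic bounds on the distance between robust and ordinary LS solutions are given in [5]. Root-$m$ limit laws for the solutions of a fixed minimax problem are obtained in [16], under smoothness and finiteness assumptions. Uniformly convex norms are used in [13] to study interpolation with a random design. Strong convexity and gaussian concentration are known to produce fourth-root fluctuation bounds for constrained LS [4]. To our knowledge, neither the covariance inequality proved here nor its converse has appeared before.

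For symmetric matrices, $X\preceq Y$ denotes the semidefinite order, and $X_+$ is obtained by setting the negative eigenvalues of $X$ to zero. The Euclidean and operator norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. The Jacobian of a map $f$ is $\nabla f$.

## 2 Problem Statement

Consider the model

$$y=C(\Delta)\bar x+w,\qquad w\sim N(0,D(\Delta)),$$

with $y\in\mathbb R^m$, $\bar x\in\mathbb R^n$ and $m>n$. An a-priori estimate of $\bar x$, as used in [2], is included by appending it to $y$. Let $Z(\Delta)$ be a factor, square or not, with $Z^TZ=D^{-1}$, and let $F(\Delta)=Z(\Delta)C(\Delta)$.

For a compact family $\mathcal M$ of pairs $(F,Z)$, define

$$\phi(x,y)=\max_{(F,Z)\in\mathcal M}\|Zy-Fx\|^2,\qquad \hat x(y)=\arg\min_x\phi(x,y),\qquad \eta^2(y)=\phi(\hat x(y),y).\tag{1}$$

If $\mathcal M$ consists of the admissible pairs $(F(\Delta),Z(\Delta))$, then $\hat x$ is the worst-case maximum likelihood (WCML) estimate of [2]. As in that paper, the criterion has no log-determinant term.

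We work under one of two assumptions, each imposed on all pairs in $\mathcal M$.

**(A)** $F^TF\succeq I$ and $Z^TZ\preceq\kappa I$.

**(B)** $F=ZC$ for a fixed $C$ with $C^TC=I$, and $I\preceq Z^TZ\preceq\kappa I$, where $\kappa>1$.

Assumption (B) implies (A), and (A) makes the minimizer in (1) unique. If $C$ is known and has full column rank, and $D_0/\kappa\preceq D(\Delta)\preceq D_0$ for some $D_0\succ0$, then (B) holds after linear changes of coordinates in $y$ and $x$. In these coordinates every admissible covariance satisfies $0\prec D\preceq I$, and the LS estimate is $C^Ty$.

Under (B) we write

$$k=m-n,\qquad c=\frac{\kappa-1}{2},\qquad r=C_\perp^Ty,$$

where $[C\ \ C_\perp]$ is an orthogonal matrix.

### 2.1 LFT Models and the Semidefinite Estimate

Suppose that the model is given in linear-fractional (LFT) form,

$$[-F(\Delta)\ \ Z(\Delta)]=M+L\Delta(I-H\Delta)^{-1}R,\qquad\|\Delta\|\le1.$$

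When $C$ is known, we use an LFT of $Z(\Delta)$ multiplied on the right by $[-C\ \ I]$. We take the standard structure, in which $\Delta$ is block diagonal with repeated real scalars $\delta_iI$ and independent full blocks. The scalings $(S,T,G)$ are block diagonal, with $S_i=T_i\succ0$ and $G_i=-G_i^T$ on a repeated scalar. On a full block, $S_i=\tau_iI$, $T_i=\tau_iI$ and $G_i=0$, with $\tau_i>0$.

Let

$$\Theta=\begin{bmatrix}I-LTL^T&-L(TH^T+G)\\-(HT+G^T)L^T&S-HTH^T-HG-G^TH^T\end{bmatrix},\qquad a=\begin{bmatrix}M\\R\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}.$$

By a Schur complement, the robust maximum likelihood (RML) estimate of [2, Theorem 3] minimizes over $x$ the function

$$\phi_{RML}(x,y)=\inf\{a^T\Theta^{-1}a:\ \Theta\succ0\},$$

where the infimum is over the scalings. For a single full block, that theorem shows that the RML and WCML estimates coincide.

In general the RML estimate is also of the form (1), for a larger family. Let $d$ be the order of $\Theta$ plus one. *Amplify* the LFT as follows:

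- replace each coefficient matrix $X$ by $X\otimes I_d$;
- replace each $\delta_iI$ by $I\otimes\tilde\delta_i$, where $\tilde\delta_i$ is a symmetric $d\times d$ contraction;
- replace each full block by a contraction with $d$ times as many rows and columns.

Applied to the input $(x,y)\otimes(1,0,\dots,0)^T$, the amplified LFT returns a vector $\tilde Zy-\tilde Fx$. Let $\mathcal M_{RML}$ be the family of these pairs $(\tilde F,\tilde Z)$. Up to zero rows, it contains the original pairs.

**Lemma 1** *If $\Theta\succ0$ for some scaling, then $\mathcal M_{RML}$ is well defined and compact, and $\phi_{RML}$ is the function $\phi$ in (1) for this family.*

This is a version of the known exactness of scalings for matrix-valued perturbations; see for instance [15]. A proof is given in Appendix A.

For the RML estimate, assumptions (A) and (B) refer to $\mathcal M_{RML}$. The inequalities in them pass from the original family to $\mathcal M_{RML}$ whenever they are certified by scalings, as in [2, Lemma 1]. Indeed, the quadratic constraints used by such a certificate survive amplification, as the same proof shows.

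### 2.2 Covariance Lemma

The upper bounds in this paper come from the following inequality.

**Lemma 2** *Let $u\sim N(\mu,\Sigma)$ in $\mathbb R^l$, with $0\prec\Sigma\preceq I$, and let $b\ge0$. Let $h:\mathbb R^l\to\mathbb R^n$ and $q:\mathbb R^l\to\mathbb R^l$ be measurable maps of at most linear growth, such that*

$$\|h(z)-h(z')\|^2\le(q(z)-q(z'))^T(z-z')+b\|z-z'\|^2\quad\text{for all }z,z'.\tag{2}$$

*Then*

$$\|(\operatorname{Cov}h(u)-bI)_+\|_F^2\le\operatorname{Tr}\operatorname{Cov}q(u).\tag{3}$$

The proof is in Appendix A. It uses a standard gaussian interpolation formula [10], in the martingale form exploited by Eldan [6].

**Remark 3** *For $\Sigma=I$, equality holds in (3) when $h(z)=Kz$ and $q(z)=(K^TK-bI)_+z$. The lemma does not require $h$ to be Lipschitz, which matters because the criterion in (1) is not smooth.*

## 3 Covariance of the Robust Estimate

We first show that the estimate satisfies an inequality of the type (2). Fix $y$ and assume (A). The subdifferential of a maximum of smooth convex functions over a compact set is the convex hull of the active gradients [9, Chapter D]. Hence there are finitely many pairs $(F_i,Z_i)$ attaining $\phi(\hat x,y)$, and weights $\mu_i\ge0$ summing to one, such that

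$$\sum_i\mu_iF_i^T(Z_iy-F_i\hat x)=0.\tag{4}$$

Define $p(y)=\sum_i\mu_iZ_i^T(Z_iy-F_i\hat x)$.

**Lemma 4** *Assume (A). Then $2p(y)$ is a subgradient of the convex function $\eta^2$ at $y$, and $\|p\|\le\sqrt\kappa\,\eta$. The map $\hat x$ is continuous, and both $\hat x$ and $p$ have at most linear growth. For all $y,y'$,*

$$(p(y)-p(y'))^T(y-y')\ge\min_{(F,Z)\in\mathcal M}\|Z(y-y')-F(\hat x(y)-\hat x(y'))\|^2.\tag{5}$$

**PROOF.** Let $\sigma$ be the right-hand side of (5). Expanding the squares around $(\hat x(y),y)$ and using (4), we obtain

$$\eta^2(y')\ge\sum_i\mu_i\|Z_iy'-F_i\hat x(y')\|^2\ge\eta^2(y)+2p(y)^T(y'-y)+\sigma .$$

This proves the subgradient claim. Exchanging $y$ and $y'$ and adding gives (5).

The definition of $p$ gives $\|p\|\le\sqrt\kappa\,\eta$. Also $\eta^2\le\phi(0,y)\le\kappa\|y\|^2$, and $\|\hat x\|\le\|F\hat x\|\le\eta+\sqrt\kappa\|y\|$. Finally, the pair attaining $\sigma$ gives

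$$\|\hat x(y)-\hat x(y')\|\le\sqrt\sigma+\sqrt\kappa\,\|y-y'\|,$$

and continuity follows from (5). □

A selection of subgradients of a finite convex function equals its gradient almost everywhere. This ensures the measurability of the maps $q$ used below.

### 3.1 Known Regression Matrix

For $\lambda\ge0$, let

$$j(\lambda)=(\lambda-c)_+^2+\kappa\lambda=\begin{cases}\kappa\lambda,&\lambda\le c,\\ \lambda^2+\lambda+c^2,&\lambda\ge c.\end{cases}$$

This function is convex and increasing, with $j(0)=0$ and $j(\lambda)\ge\lambda^2$. For $\Lambda\succeq0$, put

$$J(\Lambda)=\operatorname{Tr}j(\Lambda)=\|(\Lambda-cI)_+\|_F^2+\kappa\operatorname{Tr}\Lambda .$$

**Theorem 5** *Assume (B), and let $y\sim N(C\bar x,D)$ with $0\prec D\preceq I$. Then $\hat x$ is unbiased, and $\Lambda=\operatorname{Cov}(\hat x-C^Ty)$ satisfies*

$$J(\Lambda)\le c^2k.\tag{6}$$

*In particular, $\|\Lambda\|_F\le\frac{\kappa-1}2\sqrt{m-n}$. If $D=I$, then $\operatorname{Cov}\hat x=I+\Lambda$.*

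**PROOF.** The criterion is an even function of $y-Cx$. Therefore

$$\hat x(y)=C^Ty+h(r),\qquad h(r)=\hat x(C_\perp r),$$

where $h$ is odd. Since $r$ is a centered gaussian vector, $\hat x$ is unbiased and $\Lambda=E\,hh^T$. If $D=I$, then $C^Ty$ and $r$ are independent, which gives the last statement.

Evaluate $p$ at $C_\perp r$, and define

$$q(r)=C_\perp^Tp(C_\perp r)-(1+c)r .$$

We have $p=We$, where $e=C_\perp r-Ch$ is the residual and $W=\sum_i\mu_iZ_i^TZ_i$. Condition (4) reads $C^Tp=0$, so

$$(W-(1+c)I)e=C_\perp q+(1+c)Ch .$$

Since $I\preceq W\preceq\kappa I$, we have $\|W-(1+c)I\|\le c$. Taking squared norms gives

$$\|q\|^2+(1+c)^2\|h\|^2\le c^2(\|r\|^2+\|h\|^2),$$

that is,

$$\|q\|^2+\kappa\|h\|^2\le c^2\|r\|^2.\tag{7}$$

Next, apply (5) at $C_\perp r$ and $C_\perp r'$. By (B), its right-hand side is at least $\|r-r'\|^2+\|h(r)-h(r')\|^2$. Its left-hand side equals

$$(q(r)-q(r'))^T(r-r')+(1+c)\|r-r'\|^2 .$$

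Thus (2) holds with $b=c$. As $0\prec\operatorname{Cov}r\preceq I$, Lemma 2 and (7) yield

$$\|(\Lambda-cI)_+\|_F^2\le E\|q\|^2\le c^2k-\kappa\operatorname{Tr}\Lambda .$$

This is (6). The bound on $\|\Lambda\|_F$ follows from $j(\lambda)\ge\lambda^2$. □

Inequality (7) alone is of Kantorovich type and holds for any data-dependent choice of $W$ between $I$ and $\kappa I$. It gives only $\operatorname{Tr}\Lambda\le c^2k/\kappa$. The first term of $J$ is the additional restriction imposed by the minimax rule.

### 3.2 Attainable Covariances

We now show that (6) is essentially the only restriction on the size of $\Lambda$. The rank condition in the next theorem is automatic when $m\ge2n$.

**Theorem 6** *Let $C^TC=I$ and $\kappa>1$. Let $\Lambda_0\succeq0$ be an $n\times n$ matrix of rank at most $k$, with $J(\Lambda_0)\le c^2k$. Set*

$$\alpha=\frac{j(\|\Lambda_0\|)+c^2}{c^2k},\qquad\gamma(\alpha)=\max\Big\{\frac1{12},\ \big(1-(6\alpha)^{1/4}\big)_+^2\Big\}.$$

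*There is a rectangular LFT factor $Z(\Delta)$, with two full blocks and nominal covariance $D(0)=I$, whose original and amplified families both satisfy (B). For $y\sim N(C\bar x,I)$, its WCML and RML estimates both satisfy*

$$\operatorname{Cov}\hat x\succeq I+\gamma(\alpha)\Lambda_0 .$$

**PROOF.** Fix $\theta\in(0,1]$. By the rank condition, there is $K\in\mathbb R^{n\times k}$ with

$$KK^T=\theta\Lambda_0,\qquad K^TK=\mathbf{diag}(\lambda_1,\dots,\lambda_k).$$

Put $b_i=j(\lambda_i)$. Convexity of $j$ gives $\sum_ib_i\le\theta c^2k$. We construct a model in which

$$h(r)=Kr\quad\text{whenever}\quad Q(r):=\sum_{i=1}^k(b_i-c^2)r_i^2\le0.\tag{8}$$

*The model.* The matrix

$$U=(C_\perp-CK)\,\mathbf{diag}\big((1+\lambda_i)^{-1/2}\big)$$

has orthonormal columns. Complete it to an orthogonal matrix $[U\ \ U_\perp]$. Let $\Omega$ be diagonal, with entries

$$\omega_i=\frac{(c-\lambda_i)_+}{2c(1+\lambda_i)}\in[0,1/2].$$

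For contractions $\Delta_1\in\mathbb R^{k\times n}$ and $\Delta_2\in\mathbb R^{k\times k}$, define

$$Z(\Delta)=\begin{bmatrix}I\\ \Delta_2B(\Delta_1)\end{bmatrix},\qquad B(\Delta_1)=\sqrt{2c}\,\big(\Omega^{1/2}U^T+(I-\Omega)^{1/2}\Delta_1U_\perp^T\big).$$

This is a series connection of two blocks, so $H$ is strictly block triangular. Taking $\tau_1/\tau_2$ small makes $S-HTH^T\succ0$, and multiplying both scalings by a small number then makes $\Theta\succ0$. Thus Lemma 1 applies.

The matrix $[\Omega^{1/2}\ \ (I-\Omega)^{1/2}]$ has orthonormal rows. Hence, with or without amplification,

$$\|e\|^2\le\|Ze\|^2\le\|e\|^2+2c\big(\|U^Te\|^2+\|U_\perp^Te\|^2\big)=\kappa\|e\|^2,$$

which is (B). If $e$ lies in the range of $U$, the input of $\Delta_1$ vanishes. For such $e$, the maximum of $\|Ze\|^2$ over either family is attained at $\Delta_2=I$, with *any* $\Delta_1$.

*Proof of (8).* The candidate $x^*=C^Ty+Kr$ has residual $e=(C_\perp-CK)r$, which lies in the range of $U$. Put

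$$z=U^Te,\qquad\beta_i=\max\{\lambda_i,c\},\qquad v=C_\perp\mathbf{diag}(\beta_i)\,r+CKr .$$

Since $z_i=(1+\lambda_i)^{1/2}r_i$ and $\beta_i-\lambda_i=(c-\lambda_i)_+$, we have

$$U^Tv=2c\,\Omega z,\qquad v^Te=2c\,z^T\Omega z .$$

Moreover,

$$\|v\|^2-2c\,v^Te=\sum_i\big(\beta_i^2+\lambda_i-2c(\beta_i-\lambda_i)\big)r_i^2=Q(r).$$

If $Q(r)\le0$, it follows that

$$\|U_\perp^Tv\|^2=\|v\|^2-4c^2z^T\Omega^2z\le4c^2z^T\Omega(I-\Omega)z .$$

There is then a contraction $\Delta_1$ such that

$$U_\perp^Tv=2c\,\Delta_1^T(I-\Omega)^{1/2}\Omega^{1/2}z .$$

For this choice $B^TBe=v$. The weight $W=I+B^TB$ therefore satisfies

$$C^TWe=C^T(e+v)=0,$$

so $x^*$ is the weighted LS estimate for $W$. Since this weight attains the maximum at $e$, for either family and every $x$ we have

$$\phi(x,y)\ge(y-Cx)^TW(y-Cx)\ge e^TWe=\phi(x^*,y).$$

This proves (8).

*The covariance.* Here $r\sim N(0,I_k)$. Let $X=E[rr^T\mathbf 1_{Q>0}]$. By (8),

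$$\Lambda\succeq K(I-X)K^T\succeq\theta(1-\|X\|)\Lambda_0.\tag{9}$$

We bound $\|X\|$ in two ways. First,

$$\mathbf 1_{Q>0}\le\frac{\sum_ib_ir_i^2}{c^2\|r\|^2},\qquad E\frac{r_i^2r_l^2}{\|r\|^2}\le\frac3{k+2}.$$

The matrix $X$ is diagonal by sign symmetry, so $\|X\|\le3\theta$. The choice $\theta=1/6$ in (9) gives the factor $1/12$.

Second, $EQ\le-(1-\theta)c^2k$, and

$$\operatorname{Var}Q\le2\Big(\sum_ib_i^2+c^4k\Big)\le2\alpha c^4k^2 .$$

For $\theta<1$, Chebyshev's inequality gives $\Pr(Q>0)\le2\alpha/(1-\theta)^2$. The Cauchy–Schwarz inequality then gives $\|X\|\le\sqrt{6\alpha}/(1-\theta)$. If $6\alpha<1$, the choice $\theta=1-(6\alpha)^{1/4}$ in (9) gives the other factor. □

The two theorems involve the same quadratic form. Indeed, $EQ=J(KK^T)-c^2k$. Theorem 5 says that $EQ\le0$ is necessary for $KK^T$ to be an excess covariance, and the construction realizes the map $r\mapsto Kr$ on the event $Q\le0$.

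### 3.3 Efficiency Relative to Least Squares

For $D=I$, the LS estimate is efficient and has mean squared error $n$. Let $\mathcal E$ be the supremum of $E\|\hat x-\bar x\|^2/n$ in this case, over all families satisfying (B). Define

$$\mathcal E_*=\begin{cases}1+\dfrac{(\kappa-1)^2}{4\kappa}\Big(\dfrac mn-1\Big),&\dfrac mn\le\dfrac{3\kappa-1}{\kappa-1},\\[3mm] \dfrac12+\dfrac12\sqrt{1+(\kappa-1)^2\Big(\dfrac mn-2\Big)},&\text{otherwise.}\end{cases}$$

**Corollary 7** *If $m\le2n$, then $\mathcal E=\mathcal E_*$. If $m>2n$, then*

$$\gamma(2/n)\,(\mathcal E_*-1)\le\mathcal E-1\le\mathcal E_*-1 .$$

*In particular, $\mathcal E/\mathcal E_*\to1$ as $n\to\infty$, uniformly in $m$ and $\kappa$. The lower bounds hold for both the WCML and the RML estimate, in LFT models with nominal covariance $I$.*

**PROOF.** The number $\lambda_*=\mathcal E_*-1$ solves $j(\lambda_*)=c^2k/n$. By Jensen's inequality and (6),

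$$n\,j(\operatorname{Tr}\Lambda/n)\le J(\Lambda)\le c^2k,$$

so $\operatorname{Tr}\Lambda\le n\lambda_*$.

For $m>2n$, apply Theorem 6 with $\Lambda_0=\lambda_*I$. Here $\alpha=1/n+1/k\le2/n$, and $\gamma$ is nonincreasing.

For $m\le2n$, use the construction in that proof with $\theta=1$ and $K^TK=(c^2/\kappa)I_k$. Then $Q$ vanishes identically, and $\operatorname{Tr}\Lambda=c^2k/\kappa=n\lambda_*$. □

Thus the worst-case loss first grows linearly with the number of observations per parameter, and then like its square root. For instance, $\kappa=2$ and $m=1000n$ give $\mathcal E_*\approx16.3$, whereas no fixed weight can lose more than a factor $9/8$.

**Remark 8** *The linear unbiased estimate of [2, Theorem 6] is designed to make $\nu=\max_Z\|Z(I-CK)\|$ small, subject to $KC=I$. In our coordinates $K=C^T+K_1C_\perp^T$, so*

$$\|K\|^2=1+\|K_1\|^2=\|I-CK\|^2\le\nu^2 .$$

*Since $K=C^T$ gives $\nu^2\le\kappa$, the gain that minimizes $\nu$ has covariance at most $\kappa I$, for every $m$. Restricting to linear estimates weakens the likelihood guarantee, but it can reduce the mean squared error by a factor of order $\sqrt{m/n}$.*

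**Remark 9** *Under (B), the growth with $m$ requires correlations. Suppose that $D\preceq I$ and all the weights $Z^TZ$ are diagonal. Choose a weight $W$ that maximizes $w^TWw$ and depends only on the numbers $w_i^2$. With $t=\hat x-\bar x$, optimality gives $(w-Ct)^TW(w-Ct)\le w^TWw$, and hence $\|t\|\le2\|C^TWw\|$. The signs of the $w_i$ are independent of each other and of the magnitudes. Therefore $E\|t\|^2\le4\kappa^2n$.*

### 3.4 Uncertain Regression Matrix

When $C$ is uncertain, the estimate is in general biased. Its covariance is nevertheless controlled by the optimal value of the robust problem.

**Theorem 10** *Assume (A), and let $y\sim N(\mu,D)$, with $\mu$ arbitrary and $0\prec D\preceq I$. For every $\epsilon>0$,*

$$\big\|\big(\operatorname{Cov}\hat x-(1+\epsilon^{-1})\kappa I\big)_+\big\|_F\le(1+\epsilon)\sqrt{\kappa\,E\eta^2}.\tag{10}$$

*Consequently,*

$$\|\operatorname{Cov}\hat x\|_F^{1/2}\le(\kappa^2n)^{1/4}+(\kappa\,E\eta^2)^{1/4}.\tag{11}$$

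**PROOF.** Write $\hat x'=\hat x(y')$ and $p'=p(y')$. Using the pair that attains the minimum in (5), we get

$$\|\hat x-\hat x'\|^2\le\|F(\hat x-\hat x')\|^2\le(1+\epsilon)(p-p')^T(y-y')+(1+\epsilon^{-1})\kappa\|y-y'\|^2 .$$

Lemma 2, with $h=\hat x$ and $q=(1+\epsilon)p$, gives (10), because $\|p\|^2\le\kappa\eta^2$. It follows that

$$\|\operatorname{Cov}\hat x\|_F\le(1+\epsilon^{-1})\kappa\sqrt n+(1+\epsilon)\sqrt{\kappa E\eta^2}.$$

Minimizing over $\epsilon$ gives (11). □

The covariance is thus bounded in terms of the *first* power of the robust residual $\eta$, which is the quantity that the estimate minimizes. Section 4.2 shows that (11) is asymptotically attained for $\kappa=1$.

## 4 Examples

Both examples have a square factor $Z$ and a single full block, so the WCML and RML estimates coincide. In both, the data come from the nominal model.

### 4.1 Estimation of a Mean

Let $y_i=\bar\mu+w_i$ with $w\sim N(0,I)$. Then $n=1$, $C=m^{-1/2}(1,\dots,1)^T$ and $\bar x=\sqrt m\,\bar\mu$. Fix $0<\rho<1$ and $0<\psi<\pi/2$. Let $u_1$ be the first column of $C_\perp$, and take

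$$Z(\Delta)=I+\rho\,\Delta u^T,\qquad u=C\sin\psi+u_1\cos\psi,\qquad\Delta\in\mathbb R^m,\ \ \|\Delta\|\le1 .$$

After rescaling, (B) holds with $\kappa=(1+\rho)^2/(1-\rho)^2$.

The largest value of $\|Ze\|$ is $\|e\|+\rho|u^Te|$. Hence $h(r)$ minimizes

$$\sqrt{\|r\|^2+h^2}+\rho\,|r_1\cos\psi-h\sin\psi|,$$

and differentiation gives

$$h(r)=\operatorname{sign}(r_1)\min\Big\{|r_1|\cot\psi,\ \frac{\rho\|r\|\sin\psi}{\sqrt{1-\rho^2\sin^2\psi}}\Big\}.$$

For $m>\rho^{-2}$, choose $\sin^2\psi=1/(\rho\sqrt m)$. As $m\to\infty$, the ratio $h^2/(\rho\sqrt m)$ is bounded by $r_1^2$ and converges in probability to $\min\{r_1^2,1\}$. The estimate $\hat\mu=\hat x/\sqrt m$ therefore satisfies

$$\operatorname{Var}\hat\mu\sim\Big(1-\sqrt{\frac{2}{\pi\mathrm e}}\Big)\frac\rho{\sqrt m}\approx\frac{0.516\,\rho}{\sqrt m}.$$

By Theorem 5, no slower order is possible for bounded $\kappa$. For a rank-one perturbation of ten percent and $m=10^6$, the variance is about fifty times that of the sample mean.

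### 4.2 Known Noise Covariance

Let $x=(x_0,t)\in\mathbb R\times\mathbb R^l$ and $y=(y_0,y_1,y_2)\in\mathbb R\times\mathbb R^l\times\mathbb R^l$. With $\rho,\psi$ in the same ranges as above, take $Z=I$ and

$$C(\Delta)x=\big(x_0,\ \ t+\rho x_0\Delta\sin\psi,\ \ -\rho x_0\Delta\cos\psi\big),\qquad\Delta\in\mathbb R^l,\ \ \|\Delta\|\le1 .$$

Assumption (A) holds with $\kappa=1$ for the rescaled parameter $(1-\rho)x$. Rotating the last two components of the residual gives

$$\phi=(y_0-x_0)^2+\|(y_1-t)\cos\psi+y_2\sin\psi\|^2+\big(\|(y_1-t)\sin\psi-y_2\cos\psi\|+\rho|x_0|\big)^2 .$$

Put $\lambda=\cot^2\psi$. The subgradient condition shows that the point

$$x_0=\frac{y_0}{1+\rho^2},\qquad t=y_1-\sqrt\lambda\,y_2\tag{12}$$

is optimal whenever

$$\sqrt{\lambda(1+\lambda)}\,\|y_2\|<\frac{\rho|y_0|}{1+\rho^2}.$$

Choose $\bar x_0=(1+\rho)(1+\rho^2)\rho^{-1}\sqrt{\lambda(1+\lambda)l}$. Then this event has probability tending to one as $l\to\infty$. By symmetry $E\hat t=\bar t$, and the Cauchy–Schwarz argument used in Theorem 6 gives

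$$\operatorname{Cov}\hat t\succeq(1-o(1))(1+\lambda)I_l .$$

On the other hand, evaluating $\phi$ at (12) gives

$$E\eta^2\le\frac{\rho^2(\bar x_0^2+1)}{1+\rho^2}+(1+\lambda)l\le1+(1+\rho)^2(1+\rho^2)(1+\lambda)^2l .$$

Let $l\to\infty$, and then $\lambda\to\infty$ and $\rho\to0$. The ratio of the two sides of (11), for the rescaled parameter, tends to one. Since LS has covariance $I$ here, an unbounded loss of efficiency occurs even when the noise covariance is known exactly.

## 5 Conclusions

For a known regression matrix and $m\ge2n$, one spectral inequality describes how large the covariance of the robust maximum likelihood estimate can be. The description holds within a factor 12 in every dimension, and it is asymptotically exact when $m-n$ is large and no eigenvalue dominates. It yields the worst-case efficiency and shows that maximizing the worst-case likelihood can cost half of the exponent in the rate of convergence. The linear unbiased version of the method does not suffer this loss.

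These are worst-case statements, and the extremal models depend on the sample size. For fixed $n$ and $m>2n$, the order of the loss is determined here but its exact constant is not. For an uncertain regression matrix, we have bounded the covariance and not the bias.

## A Appendix

### Proof of Lemma 1

Identify an amplified vector with a matrix having $d$ columns. Then $X\otimes I_d$ acts by left multiplication and $I\otimes\tilde\delta_i$ by right multiplication. For $P=\begin{bmatrix}U\\V\end{bmatrix}$, partitioned like $\Theta$, put $Y=L^TU+H^TV$. Direct expansion gives

$$\operatorname{Tr}(P^T\Theta P)=\|U\|_F^2+\pi,\qquad\pi=\operatorname{Tr}(V^TSV-Y^TTY-2Y^TGV).\tag{A.1}$$

We claim that $\pi\le0$ for all scalings if and only if $V=\tilde\Delta^TY$ for some amplified perturbation $\tilde\Delta$. The blocks can be treated separately.

- For a full block, both conditions amount to $\|V_i\|_F\le\|Y_i\|_F$.
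- For a repeated scalar, the first condition says that $V_iV_i^T\preceq Y_iY_i^T$ and that $V_iY_i^T$ is symmetric. Equivalently, $Y_i^T\zeta\mapsto V_i^T\zeta$ is a well-defined symmetric contraction on the range of $Y_i^T$. By Krein's theorem [12], a symmetric contraction defined on a subspace extends to a symmetric contraction on the whole space. Thus the condition is equivalent to $V_i=Y_i\tilde\delta_i$ for some symmetric contraction $\tilde\delta_i$.

This proves the claim.

If $V=\tilde\Delta^TH^TV$, then (A.1) with $U=0$ and $\Theta\succ0$ forces $V=0$. Hence the amplified LFT is well posed, and $\mathcal M_{RML}$ is compact.

Given $\tilde\Delta$ and $U$, there is consequently a unique $V$ with $V=\tilde\Delta^TY$. If $w_1$ is the first column of the resulting $P$, transposition of the LFT gives

$$a^Tw_1=\langle\tilde Zy-\tilde Fx,\ U\rangle.\tag{A.2}$$

For every feasible $\Theta$, we then have

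$$a^T\Theta^{-1}a\ge2a^Tw_1-\operatorname{Tr}(P^T\Theta P)\ge2\langle\tilde Zy-\tilde Fx,U\rangle-\|U\|_F^2 .$$

Taking $U=\tilde Zy-\tilde Fx$ shows that $\phi_{RML}\ge\|\tilde Zy-\tilde Fx\|^2$.

Conversely, $\phi_{RML}$ is the value of the SDP

$$\inf\ t\quad\text{subject to}\quad\begin{bmatrix}\Theta&a\\a^T&t\end{bmatrix}\succeq0,$$

over $t$ and the closed cone of scalings. This SDP is strictly feasible and bounded below, so its dual is attained with the same value. Write an optimal multiplier as

$$\begin{bmatrix}X&-w_1\\-w_1^T&1\end{bmatrix}\succeq0,$$

and set $P=[w_1\ \ (X-w_1w_1^T)^{1/2}]$. This matrix has $d$ columns, and $PP^T=X$. Dual feasibility says that $\pi\le0$ for all scalings, and the dual value is $2a^Tw_1-\|U\|_F^2$. By the claim and (A.2), this value is at most $\|\tilde Zy-\tilde Fx\|^2$ for some pair in $\mathcal M_{RML}$. □

### Proof of Lemma 2

Replace $h(z)$ by $h(\mu+\Sigma^{1/2}z)$, and $q(z)$ by $\Sigma^{1/2}q(\mu+\Sigma^{1/2}z)$. Since $\Sigma\preceq I$, this preserves (2) and does not increase the right-hand side of (3). We may therefore assume that $u\sim N(0,I)$.

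For a measurable map $f$ of at most linear growth and $0<s<1$, let

$$f_s(z)=E\,f(z+\sqrt{1-s}\,g),\qquad g\sim N(0,I).$$

This map is smooth. If $B_s$ is a standard Brownian motion, then $f_s(B_s)$ is the martingale $E[f(B_1)\mid B_s]$. Itô's formula and isometry give

$$\operatorname{Cov}f(u)=\int_0^1E\big[\nabla f_s(B_s)\nabla f_s(B_s)^T\big]\,ds.\tag{A.3}$$

Apply (2) to the points $z+\sqrt{1-s}\,g$ and $z'+\sqrt{1-s}\,g$, and take expectations. By Jensen's inequality, the pair $(h_s,q_s)$ also satisfies (2). Letting $z'\to z$, we obtain

$$\nabla h_s^T\nabla h_s\preceq bI+\tfrac12(\nabla q_s+\nabla q_s^T).\tag{A.4}$$

For symmetric $X$, put $\Psi(X)=\|(X-bI)_+\|_F^2$. This is the squared Frobenius distance from $X$ to the convex set $\{X':X'\preceq bI\}$. Thus $\Psi$ is convex, and (A.4) implies

$$\Psi(\nabla h_s^T\nabla h_s)\le\|\nabla q_s\|_F^2 .$$

The matrices $\nabla h_s^T\nabla h_s$ and $\nabla h_s\nabla h_s^T$ have the same nonzero eigenvalues. As $b\ge0$, the function $\Psi$ takes the same value on both. Using (A.3) for $h$, then Jensen's inequality, and finally (A.3) for $q$, we conclude that

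$$\Psi(\operatorname{Cov}h(u))\le\int_0^1E\,\Psi\big(\nabla h_s(B_s)\nabla h_s(B_s)^T\big)\,ds\le\int_0^1E\|\nabla q_s(B_s)\|_F^2\,ds=\operatorname{Tr}\operatorname{Cov}q(u).$$

□
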